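# Linear or at least quadratic: the complexity of epsilon-constraint schemes on hereditary classes of Pareto fronts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Laumanns, Thiele and Zitzler asked whether a Pareto front with $k$ elements can be generated by solving $O(k)$ constrained single-objective problems. This paper determines when this is possible, for any fixed number $m$ of objectives and any class of fronts that is closed under taking subsets. We consider general-purpose schemes that call an exact lexicographic solver on boxes in the objective space, and we place no restriction on the dominated solutions. There is a single obstacle, a pair of crossed staircases in four objectives. If the class contains arbitrarily large such pairs, every scheme needs $\Omega(k^2)$ calls. Otherwise, a standard adaptive scheme needs only $O(k)$ calls. More generally, every such class with arbitrarily large fronts has an integer exponent $r$: every scheme needs $\Omega(k^r)$ calls, and the standard scheme attains this bound up to a polylogarithmic factor. For $m\le5$, all bounds are tight up to constant factors.

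*Keywords:* Multiple objective optimization; Pareto front; Epsilon-constraint method; Generating methods; Running time analysis

## 1. Introduction

A generating method computes the Pareto front of a multiobjective problem through repeated calls of a single-objective solver. Each call returns at most one solution, so a front with $k$ elements requires at least $k$ calls. All further calls are spent on repetitions or on showing that nothing has been overlooked. A basic question is how large this overhead has to be.

Laumanns, Thiele and Zitzler [9] gave an adaptive version of the epsilon-constraint method [6] with a bound of $O(k^{m-1})$ calls for $m$ objectives, and asked whether the exponent can be removed. Dächert and Klamroth [4] obtained a linear bound for $m=3$. Klamroth, Lacour and Vanderpooten [8] showed that one call per Pareto-optimal vector and one call per corner of the non-dominated region suffice. With results from computational geometry [3,7], this gives $O(k^{\lfloor m/2\rfloor})$ calls. The count of corners is tight for a front made of $\lfloor m/2\rfloor$ staircases in disjoint pairs of coordinates [7]. The method of Sylva and Crema [11] needs only $k+1$ calls, but its subproblems accumulate disjunctive constraints and are no longer of epsilon-constraint type.

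These results describe the worst front in each dimension. They do not say which property of a front makes it expensive, or which growth rates can occur between $k$ and $k^{\lfloor m/2\rfloor}$. We study these questions for *hereditary* classes, i.e., classes of fronts closed under taking subsets. Such a class arises whenever the objective functions are prescribed and the side constraints are arbitrary.

The main result is that the staircase example is the only reason for a superlinear running time. If a front does not contain two crossed staircases of size $t$, the scheme of [8] generates it with $O(k)$ calls, with a constant depending only on $m$ and $t$ (Theorem 1). Crossed staircases need four objectives, so this includes the linear growth for $m=3$. Conversely, they force every scheme with box constraints and lexicographic objectives to make quadratically many calls. On a hereditary class, the optimal running time of such schemes is therefore linear or at least quadratic. Rates such as $k\log k$ or $k^{3/2}$ do not occur. We also show that the optimal exponent is always an integer, namely the number of arbitrarily large staircases that can cross simultaneously (Theorems 2 and 3). For exponents strictly between $1$ and $\lfloor m/2\rfloor$, a polylogarithmic gap remains. Ties between objective values are allowed throughout.

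The algorithm and the staircase example are known. To our knowledge, Theorems 1–3 are new. Theorem 1 is similar in spirit to the linear bound of Marcus and Tardos [10] for matrices with an excluded permutation, but its proof is different. The dyadic decomposition behind Theorem 2 is a standard tool of range searching, and related divide-and-conquer arguments give the Zarankiewicz bounds of Basit et al. [1] for semilinear hypergraphs. In that setting an almost logarithmic loss is unavoidable, already for points and rectangles [1]. Avoiding any such loss in Theorem 1 is the main difficulty.

## 2. Problem scenario

Let $f:X\to\mathbb R^m$ be a problem in which all objectives are maximized and $F=f(X)$ is finite. The number $m\ge2$ is fixed. The Pareto front $F^*$ is the set of maximal elements of $F$, and one solution is sought for each of them.

The relations $y\ge u$ and $y>u$ are meant in every coordinate. We write "on $I$" to restrict them to the coordinates in $I$. For two sets of vectors, "$A<B$ in $c$" means that $a_c<b_c$ for all $a\in A$, $b\in B$. The *meet* of a family of vectors is their coordinatewise minimum. An *antichain* is a set of pairwise incomparable vectors.

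**Definition 1** (*Scheme*). A *subproblem* consists of a box, i.e., a product of $m$ arbitrary intervals, and an ordering of the objectives. The solver returns a lexicographically maximal solution with objective vector in the box, or *null* if there is none. A *scheme* accesses the problem only through the solver and outputs the Pareto front of every problem. A randomized scheme must be correct with probability at least $2/3$ on every problem. The *running time* is the expected number of solver calls.

Our upper bounds use only the subproblems

$$opt(u):\qquad \operatorname{lex\,max}\ (f_1(x),\dots,f_m(x))\quad\text{subject to}\quad f_i(x)>u_i\ \ (2\le i\le m),\quad x\in X,$$

which are a special case of those in [9].

**Definition 2** (*Hereditary class*). A *hereditary class* $\mathcal C$ is a family of finite antichains in $\mathbb R^m$ that is closed under taking subsets. The running time of a scheme *on* $\mathcal C$ is its worst running time over all problems with $F^*\in\mathcal C$ and $|F^*|\le k$, as a function of $k$.

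Call a sequence of vectors *monotone* if each coordinate is strictly increasing, strictly decreasing or constant along it. Put $R(n)=n^{3^m}$.

**Lemma 1.** *Every sequence of $R(n)$ vectors in $\mathbb R^m$ has a monotone subsequence of length $n$.*

**Proof.** Among $n^3$ numbers, either one value occurs $n$ times or there are at least $n^2$ different values. In the second case, the Erdős–Szekeres theorem [5] gives a strictly increasing or strictly decreasing subsequence of length $n$. Apply this to the $m$ coordinates in turn. □

## 3. An obstacle for all parameter variation schemes

We begin with the standard example of an expensive front.

**Example 1.** Let $m=4$, and let the front consist of the $2t$ vectors

$$(n,\ t+1-n,\ t+1,\ t+1)\quad\text{and}\quad(t+1,\ t+1,\ n,\ t+1-n),\qquad 1\le n\le t.$$

Each gap of the first family, combined with each gap of the second, leaves room for a further non-dominated vector.

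The next definition retains only the order relations that matter in this example.

**Definition 3** (*Crossing*). A *staircase* in the coordinates $\{i,i'\}$ is a set of vectors that can be listed so that coordinate $i$ strictly increases and coordinate $i'$ strictly decreases. An *$r$-crossing of size $t$* consists of sets $A_1,\dots,A_r$ of $t$ vectors each and disjoint pairs of coordinates $\{i_j,i'_j\}$, $1\le j\le r$, such that

- $A_j$ is a staircase in $\{i_j,i'_j\}$, and
- $A_j<A_l$ in both $i_j$ and $i'_j$ for all $l\ne j$.

The union of a crossing is an antichain, and $r\le\lfloor m/2\rfloor$. We always assume $t\ge2$.

**Proposition 1.** *Let $P$ be the union of an $r$-crossing of size $t$. There is a problem with Pareto front $P$ on which every scheme has running time at least $(t-1)^r/(3m)$.*

**Proof.** List $A_j$ as $a^{j,1},\dots,a^{j,t}$ by increasing coordinate $i_j$. Let $\eta>0$ be smaller than every positive difference between coordinate values in $P$. For $z\in\{1,\dots,t-1\}^r$, define $h(z)$ by

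$$h(z)_{i_j}=a^{j,z_j}_{i_j}+\eta,\qquad h(z)_{i'_j}=a^{j,z_j+1}_{i'_j}+\eta,$$

and give all other coordinates a fixed value below those occurring in $P$.

No $p\in P$ satisfies $p\ge h(z)$: the vector $a^{j,n}$ fails in $i_j$ if $n\le z_j$, and in $i'_j$ otherwise. If $z_j<z'_j$, however, the meet of $h(z)$ and $h(z')$ is dominated by $a^{j,z_j+1}$.

Let $F$ consist of $P$ and these meets for all $z\ne z'$, and let $F_z=F\cup\{h(z)\}$. In each problem, let $f$ be the identity. The front of $F$ is $P$, whereas the front of $F_z$ contains $h(z)$.

Say that a subproblem *exposes* $z$ if its answers for $F$ and $F_z$ differ. In that case $h(z)$ lies in its box. Boxes are closed under meets. Hence, if the answer for $F$ is *null*, at most one $z$ is exposed.

Now let the answer for $F$ be $y$. Every exposed $h(z)$ is lexicographically larger than $y$. Two of them cannot first differ from $y$ at the same position, since their meet would then be an element of $F$ in the box that is lexicographically larger than $y$. Thus each subproblem exposes at most $m$ indices.

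Run the scheme on $F$ and $F_z$ with the same random choices. The runs coincide unless the run on $F$ exposes $z$. Both runs are correct with probability at least $2/3$, so $z$ is exposed with probability at least $1/3$. Summing over $z$ gives the bound. □

The dominated vectors in this proof are needed only against upper constraints. A scheme that uses only lower constraints receives the same answers on $P$ as on $F$.

## 4. Running time in the absence of crossings

For a finite set $N\subset\mathbb R^m$, a *corner* is a minimal vector $u\in(\mathbb R\cup\{-\infty\})^m$ such that no $p\in N$ satisfies $p>u$. The set $U(N)$ of corners is the maximization version of the local upper bound set of [8]. Given that no $p\in N$ satisfies $p>u$, minimality means that each finite coordinate $u_i$ has a *defining point* $p\in N$ with $p_i=u_i$ and $p_l>u_l$ for all $l\neq i$.

Algorithm 1 is the generic method of [8], written with the subproblems $opt(u)$.

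**Algorithm 1.** Adaptive epsilon-constraint method on corners

```
N := ∅;  Q := ∅
while there is a corner u ∈ U(N) \ Q do
    x := opt(u)
    if x ≠ null and f_1(x) > u_1 then
        N := N ∪ {f(x)};  output x
    else
        Q := Q ∪ {u}
    end if
end while
```

**Proposition 2** (cf. [8]). *Algorithm 1 generates $F^*$ with at most $|F^*|+|U(F^*)|$ calls.*

**Proof.** A solution returned by $opt(u)$ is Pareto-optimal, because any dominating solution would be feasible for the same subproblem and lexicographically larger. If $f(x)>u$, it is new. Otherwise, no element of $F$ is strictly above $u$, so $u$ is also a corner of $F^*$, and it is never used again. This bounds the number of calls.

Suppose that some $y\in F^*$ is missing at the end. For small $\eta>0$, no element of $N$ is strictly above $y-(\eta,\dots,\eta)$. Lowering the coordinates of this vector one by one leads to a corner $u<y$. This corner cannot belong to $Q$, a contradiction. □

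**Theorem 1.** *If the Pareto front has $k$ elements and contains no 2-crossing of size $t$, then Algorithm 1 makes at most $C\,t^{m3^m}k$ calls, where $C$ depends only on $m$.*

**Theorem 2.** *Let $r\ge1$. If the Pareto front has $k\ge2$ elements and contains no $(r+1)$-crossing of size $t$, then Algorithm 1 makes $O(k^r(\log k)^{m^3})$ calls, with a constant depending only on $m$ and $t$.*

It suffices to count the corners of $P=F^*$. Replace each coordinate value by its rank among the distinct values of that coordinate. This preserves crossings and the number of corners, so we may assume $P\subseteq\{0,\dots,k-1\}^m$.

We build up corners one defining point at a time and bound the growth at each step. Without ties, the intermediate objects would be faces of the Scarf complex [2]. Breaking ties can create crossings, so we treat ties directly.

### 4.1. Tuples, signatures and lines

Let $\emptyset\ne S\subseteq\{1,\dots,m\}$, and write $S-i$ for $S\setminus\{i\}$. An *$S$-tuple* is a family $\pi=(\pi^l)_{l\in S}$ of points of $P$. Let $v$ be its meet. The tuple is *tight* if

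- (T1) $\pi^l_i>v_i$ for all distinct $i,l\in S$, and
- (T2) no $p\in P$ satisfies both $p\ge v$ and $p>v$ on $S$.

In a tight tuple, $\pi^i_i=v_i$ for all $i\in S$.

We use two rounding rules for integers $0\le x\le y$. Both return $x$ if $x=y$. If $x<y$, let $\rho_0(x,y)=x+1$, and let $\rho_1(x,y)$ be the integer in $(x,y]$ divisible by the highest power of two. If this power is $2^e$, then $\rho_1(x,y)$ is the only multiple of $2^e$ in $(x,y]$, since one of any two consecutive multiples is divisible by $2^{e+1}$.

Both rules $\rho$ satisfy

$$x\le x'\le y'\ \text{ and }\ \rho(x,y)\le y'\quad\Longrightarrow\quad\rho(x,y)\le\rho(x',y').\tag{1}$$

To see this, put $z=\rho(x,y)$. The claim is clear if $z\le x'$. Otherwise $z\in(x',y']$. For $\rho_0$, this forces $x'=x$. For $\rho_1$, the number $z$ is divisible by a higher power of two than any integer in $(x',z)$. In both cases, (1) follows.

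Fix one of the two rules. The *signature* of a tight tuple $\pi$ with meet $v$ is the family $\sigma=(\sigma^l)_{l\in S}$ given by

$$\sigma^l_c=\rho(v_c,\pi^l_c).$$

It also has meet $v$, it satisfies $\sigma\le\pi$ entrywise, and $\sigma^l_c=v_c$ holds exactly when $\pi^l_c=v_c$. Let $M_S$ be the set of entrywise maximal signatures of tight $S$-tuples. Clearly $|M_S|\le k^{|S|}$. For each $\sigma\in M_S$, fix a tight tuple $\kappa(\sigma)$ with signature $\sigma$. An *$i$-witness* of $\sigma$ is a point $p\in P$ with $p\ge\sigma^i$.

**Lemma 2.**

*(a) If $\sigma\in M_S$, every choice of one $i$-witness for each $i\in S$ is a tight tuple with signature $\sigma$.*

*(b) $|U(P)|\le\sum_S|M_S|$.*

*(c) If $|S|\ge2$, $\sigma\in M_S$ and $i\in S$, there is $\partial_i\sigma\in M_{S-i}$ such that $\kappa(\partial_i\sigma)^l$ is an $l$-witness of $\sigma$ for every $l\in S-i$.*

**Proof.** Let $\pi$ be any tight $S$-tuple, with meet $v$ and signature $\sigma$. Let $\hat\pi\ge\sigma$ be an $S$-tuple with meet $\hat v$. Then $\hat\pi^i\ge v$, and $\hat\pi^i>v$ on $S-i$, so (T2) gives $\hat\pi^i_i=v_i$. Hence $\hat v\ge v$ with equality on $S$, and $\hat\pi$ is tight. By (1), its signature is at least $\sigma$. If $\sigma$ is maximal, equality holds. This proves (a).

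For (b), let $u$ be a corner and $S$ the set of its finite coordinates. Defining points of $u$ form a tight $S$-tuple whose meet equals $u$ on $S$. Choose an element of $M_S$ above its signature. By the preceding paragraph, the meet of this element also equals $u$ on $S$, and so it determines $u$.

For (c), delete the $i$th point from $\kappa(\sigma)$. The new meet $w$ satisfies $w\ge v$, $w_i>v_i$, and $w=v$ on $S-i$. The shorter tuple is therefore tight. By (1), its signature is at least $(\sigma^l)_{l\in S-i}$. Choose $\partial_i\sigma\in M_{S-i}$ above this signature. □

Fix the maps $\partial_i$, and let $|S|\ge2$. The *type* of $\sigma\in M_S$ records, for each pair $(l,c)$, whether $\sigma^l_c=v_c$. For the rule $\rho_1$ and $\sigma^l_c>v_c$, it also records the highest power of two dividing $\sigma^l_c$.

Within a type, $\sigma^l_c$ is a non-decreasing function of $v_c$: it equals $v_c$, or $v_c+1$, or the next multiple of a given power of two. By maximality, *different elements of $M_S$ of the same type have incomparable meets.*

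The type determines the sets

$$I_i=\{c:\ \sigma^l_c>v_c\ \text{ for all } l\in S-i\},\qquad i\in S.$$

They are pairwise disjoint, since each minimum $v_c$ is attained. An *$i$-line* is the set of all elements of $M_S$ with a given type and a given image under $\partial_i$.

**Lemma 3.**

*(a) An $i$-witness of $\sigma$ equals the meet of $\sigma$ on $I_i$ and strictly exceeds it on $I_l$ for every $l\neq i$.*

*(b) The meets of the members of an $i$-line agree outside $I_i$ and are pairwise incomparable on $I_i$.*

**Proof.** By Lemma 2(a), every tuple of witnesses has the same meet $v$ as $\sigma$. On $I_l$, all its points other than the $l$th strictly exceed $v$. This proves (a).

For (b), let $c\notin I_i$. Then $\sigma^l_c=v_c$ for some $l\neq i$. The tuple $\kappa(\partial_i\sigma)$, completed by an $i$-witness, has signature $\sigma$, so $\kappa(\partial_i\sigma)^l_c=v_c$. Thus $v_c$ is the $c$th coordinate of the meet of $\kappa(\partial_i\sigma)$, which is the same for the whole line. As the meets are incomparable, they must be incomparable on $I_i$. □

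### 4.2. The linear bound

The next lemma is the core of the argument. Its proof first looks for a crossing among the neighbors of a single edge. If all four natural attempts fail, their failures yield enough inequalities to construct a crossing a few steps away, with a different pairing of the coordinates.

**Lemma 4.** *Let $I,J$ be disjoint sets of coordinates. Let $G=(V,E)$ be a bipartite graph whose vertices are labeled by points of $P$, not necessarily distinct. Write $a(e)$ and $b(e)$ for the labels of the left and right end of an edge $e$. Assume the following.*

- *(G1) For every edge $e$, we have $a(e)<b(e)$ on $I$ and $b(e)<a(e)$ on $J$.*
- *(G2) For different edges with a common right end, the labels $a(e)$ are incomparable on $I$. For different edges with a common left end, the labels $b(e)$ are incomparable on $J$.*
- *(G3) If $e,e'$ lie in the same connected component, $a(e')\ge a(e)$ on $I$, and $a(e')>b(e)$ on $J$, then $a(e')=a(e)$ on $I$.*

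*If $P$ contains no 2-crossing of size $t$, then $|E|\le2R(D)|V|$, where $D=4096\cdot9^m t$.*

**Proof.** Suppose $|E|>2R(D)|V|$.

*Step 1: uniform directions.* At each vertex, use Lemma 1 repeatedly to split the incident edges into sequences of length $D$ along which the opposite labels are monotone. Fewer than $R(D)$ edges are left over at each vertex. Hence at least half of the edges belong to a sequence at both ends.

Each such edge has two vectors $\delta,\delta'\in\{+,0,-\}^m$. The first gives the directions of the coordinates of $a(\cdot)$ in the sequence at its right end. The second gives those of $b(\cdot)$ in the sequence at its left end. Keep the set $E'$ of edges with the most frequent pair $(\delta,\delta')$. Then $|E'|\ge|E|/(2\cdot9^m)$.

For $e\in E'$, let $\alpha e$ be the next edge of $E'$ in the sequence at the right end of $e$, and let $\beta e$ be the next one in the sequence at its left end. Thus $\alpha$ keeps $b$ and moves $a$ in the directions $\delta$, while $\beta$ keeps $a$ and moves $b$ in the directions $\delta'$.

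The maps $\alpha^{\pm1},\beta^{\pm1}$ are partial injections of $E'$. Each is undefined on at most $|E|/D$ edges, so a composition of $n$ of them is undefined on at most $n|E|/D$ edges. There are $256$ compositions of four maps from $\{\alpha^{\pm t},\beta^{\pm t}\}$, and

$$256\cdot4t\,|E|/D=|E|/(4\cdot9^m)<|E'|.$$

Consequently, there is an edge $e_0$ at which all these compositions are defined.

*Step 2: four attempts.* Put

$$I^\pm=\{c\in I:\delta_c=\pm\},\qquad J^\pm=\{c\in J:\delta'_c=\pm\}.$$

By (G2), all four sets are non-empty. Call an edge $e$ *inner* if $\alpha^{\pm t}e$ and $\beta^{\pm t}e$ are defined. For example, $e_0$ is inner. For an inner edge $e$ and signs $\xi,\zeta\in\{+,-\}$, let

$$A^\xi=\{a(\alpha^{\xi n}e):1\le n\le t\},\qquad B^\zeta=\{b(\beta^{\zeta n}e):1\le n\le t\}.$$

Say that $c\in I$ *blocks* $(\xi,\zeta)$ if $A^\xi<B^\zeta$ fails in $c$. Say that $c\in J$ blocks $(\xi,\zeta)$ if $B^\zeta<A^\xi$ fails in $c$.

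Let $c\in I$. If $\xi\delta_c\ne+$, then $A^\xi\le a(e)<B^\zeta$ in $c$ by (G1). If $\zeta\delta'_c\ne-$, then $A^\xi<b(e)\le B^\zeta$ in $c$. The same reasoning applies to $J$. Blocking therefore requires

$$\xi\delta_c=+,\ \ \zeta\delta'_c=-\quad(c\in I),\qquad\qquad\xi\delta_c=-,\ \ \zeta\delta'_c=+\quad(c\in J).\tag{2}$$

In particular, each coordinate blocks at most one pair of signs.

Choose one coordinate from each of $I^+,I^-,J^+,J^-$. Then $A^\xi$ is a staircase in the first two, and $B^\zeta$ is a staircase in the last two. Since $P$ has no 2-crossing of size $t$, each of the four pairs $(\xi,\zeta)$ is blocked by a chosen coordinate. So each chosen coordinate blocks exactly one pair, and these four pairs are different. This holds for every choice of coordinates and every inner edge.

By (2), the coordinates from $J^+$ and $J^-$ block pairs with different $\zeta$. The coordinates from $I^+$ and $I^-$ block the remaining two pairs, which also have different $\zeta$. Hence $\delta'$ has one non-zero sign on all of $I^+$ and the opposite sign on all of $I^-$. After replacing $\beta$ by $\beta^{-1}$ if necessary, and renaming $J^\pm$ accordingly, we may assume $\delta'=-$ on $I^+$. Then (2) forces the following table.

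| coordinates | $\delta$ | $\delta'$ | blocked pair |
|---|---|---|---|
| $I^+$ | $+$ | $-$ | $(+,+)$ |
| $I^-$ | $-$ | $+$ | $(-,-)$ |
| $J^+$ | $+$ | $+$ | $(-,+)$ |
| $J^-$ | $-$ | $-$ | $(+,-)$ |

In a blocking coordinate the two sequences move towards each other, so their last elements violate the required inequality. For every inner edge $e$, the first and last rows give

$$a(\alpha^te)\ge b(\beta^te)\ \text{ on } I^+,\qquad a(\alpha^te)\le b(\beta^{-t}e)\ \text{ on } J^-.\tag{3}$$

*Step 3: a crossing of two left sequences.* Write $a=a(e_0)$ and $b=b(e_0)$. The edges $e_1=\alpha^{-t}e_0$ and $e_2=\beta^te_1$ are inner. Their labels have the form $(a',b)$ and $(a',b')$, respectively. Consider

$$Y=\{a(\alpha^ne_2):t<n\le2t\}.$$

All the edges $\alpha^ne_2$ have right label $b'$. We obtain three relations.

- On $I^+$, we have $Y<b'\le a$, by (G1) and by (3) for $e_1$.
- On $J^-$, we have $Y<a(\alpha^te_2)\le b$, by the table and by (3) for $e_2$.
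- On $J^+$, we have $Y>b'>b$, by (G1) and the table.

We also need $Y>a$ in some coordinate of $I^-$. Let $p=a(\alpha^{2t}e_2)$.

On $J^+$, we have $a>a'>b'$. On the rest of $J$, we have $a>b\ge b'$. Hence $a>b'$ on all of $J$. Moreover, $a>p$ on $I^+$. On the coordinates of $I$ with $\delta_c=0$, we have $a=p$, because neither $\alpha$ nor $\beta$ changes these coordinates of the left label.

If $a\ge p$ held on $I^-$ as well, then (G3) for $e=\alpha^{2t}e_2$ and $e'=e_0$ would give $a=p$ on $I$. This is false on $I^+$. So $p>a$ in some coordinate $i^-\in I^-$. Since $p$ is the smallest element of $Y$ in this coordinate, $Y>a$ in $i^-$.

Inverting both $\alpha$ and $\beta$ exchanges $I^+$ with $I^-$ and $J^+$ with $J^-$, and preserves the table. The same argument therefore applies to

$$Z=\{a(\alpha^{-n}\beta^{-t}\alpha^te_0):t<n\le2t\}.$$

It gives $Z<a$ on $I^-$, $Z<b$ on $J^+$, $Z>b$ on $J^-$, and $Z>a$ in some coordinate $i^+\in I^+$.

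Choose any $j^+\in J^+$ and $j^-\in J^-$. We have shown that

$$Y<Z\ \text{ in } i^+\text{ and } j^-,\qquad Z<Y\ \text{ in } i^-\text{ and } j^+.$$

By the $\delta$ column of the table, $Y$ is a staircase in $\{i^+,j^-\}$ and $Z$ is a staircase in $\{i^-,j^+\}$. They form a 2-crossing of size $t$, a contradiction. □

**Proof of Theorem 1.** Use the rule $\rho_0$. Fix $S$ with $|S|\ge2$, two different indices $i,j\in S$, and one of the at most $2^{m^2}$ types. Put $I=I_i$ and $J=I_j$.

Form a bipartite graph with left vertices $\omega\in M_{S-j}$, labeled by $\kappa(\omega)^i$, and right vertices $\omega'\in M_{S-i}$, labeled by $\kappa(\omega')^j$. Each $\sigma\in M_S$ of the chosen type is an edge from $\partial_j\sigma$ to $\partial_i\sigma$.

By Lemma 2(c), the labels $a(\sigma)$ and $b(\sigma)$ are an $i$-witness and a $j$-witness of $\sigma$. Lemma 3(a) gives (G1). The edges at a right vertex form an $i$-line, and those at a left vertex form a $j$-line. Lemma 3 thus gives (G2), and in particular there are no parallel edges.

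To verify (G3), let $\sigma$ and $\hat\sigma$ lie in the same component, with $a(\hat\sigma)\ge a(\sigma)$ on $I$ and $a(\hat\sigma)>b(\sigma)$ on $J$. Let $v$ be the meet of $\sigma$. By Lemma 3(b), the meets of $\sigma$ and $\hat\sigma$ agree outside $I\cup J$. Therefore:

- outside $I\cup J$, we have $a(\hat\sigma)\ge\hat\sigma^i=\sigma^i$;
- on $I$, we have $a(\hat\sigma)\ge a(\sigma)=v=\sigma^i$;
- for $c\in J$, we have $a(\hat\sigma)_c\ge b(\sigma)_c+1=v_c+1=\sigma^i_c$.

So $a(\hat\sigma)$ is an $i$-witness of $\sigma$. By Lemma 3(a), it equals $a(\sigma)$ on $I$, as required.

Applying Lemma 4 and summing over the types gives

$$|M_S|\le2^{m^2+1}R(D)\,\bigl(|M_{S-i}|+|M_{S-j}|\bigr).$$

Since $|M_S|\le k$ for $|S|=1$, induction yields $|M_S|\le(2^{m^2+2}R(D))^{|S|-1}k$. The theorem follows from Lemma 2(b) and Proposition 2. □

### 4.3. Higher exponents

To separate more than two staircases at once, we use the finer types of the dyadic rule.

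**Proof of Theorem 2.** Use the rule $\rho_1$, and let $L=\lceil\log_2k\rceil+1$. For each $S$, there are at most $L^{m^2}$ types. Let $|S|>r$. We claim that every $\sigma\in M_S$ lies on a line with fewer than $R(t)$ members.

Suppose that, for each $i\in S$, the $i$-line through $\sigma$ has at least $R(t)$ members. Choose an $i$-witness for each member, and call the resulting set $A_i$. By Lemma 3, its elements are pairwise incomparable on $I_i$. By Lemma 1, it contains a staircase of size $t$ in two coordinates of $I_i$.

Let $l\ne i$ and $c\in I_i$. Put $y=\sigma^l_c$, and let $2^e$ be the highest power of two dividing $y$. We show that $A_i<y\le A_l$ in $c$.

Since $c\notin I_l$, the meet has a constant $c$th coordinate along the $l$-line through $\sigma$. Every member $\hat\sigma$ of this line therefore has $\hat\sigma^l_c=y$. Hence $A_l\ge y$ in $c$.

Next, the point $q=\kappa(\partial_i\sigma)^l$ is an $l$-witness of every member $\hat\sigma$ of the $i$-line through $\sigma$. If $\hat v$ is the meet of $\hat\sigma$, Lemma 2(a) gives $\hat\sigma^l_c=\rho_1(\hat v_c,q_c)$. By the common type, this is the only multiple of $2^e$ in $(\hat v_c,q_c]$. It is thus the largest multiple of $2^e$ not exceeding $q_c$. This number does not depend on $\hat\sigma$, so it equals $y$. Hence $\hat v_c<y$, and Lemma 3(a) gives $A_i<y$ in $c$.

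The staircases form an $|S|$-crossing of size $t$, which contains an $(r+1)$-crossing of size $t$. This contradiction proves the claim.

There are at most $L^{m^2}|M_{S-i}|$ different $i$-lines. Consequently,

$$|M_S|\le R(t)\,L^{m^2}\sum_{i\in S}|M_{S-i}|\qquad\text{for }|S|>r.$$

For $|S|\le r$, we have $|M_S|\le k^r$. Fewer than $m$ applications of the recurrence, followed by Lemma 2(b) and Proposition 2, complete the proof. □

## 5. Classification results

We now combine the lower and upper bounds and apply them to two families of problems.

### 5.1. The exponent of a hereditary class

Let $\mathcal C$ be a hereditary class with arbitrarily large members. Its *crossing order* $r(\mathcal C)$ is the largest $r$ such that its members contain $r$-crossings of every size. By Lemma 1, large antichains contain large staircases, so $1\le r(\mathcal C)\le\lfloor m/2\rfloor$.

**Theorem 3.** *Let $\mathcal C$ be a hereditary class with arbitrarily large members, and let $r=r(\mathcal C)$.*

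*(a) Every scheme in the sense of Definition 1 has running time $\Omega(k^r)$ on $\mathcal C$.*

*(b) Algorithm 1 has running time $O(k^r(\log k)^{m^3})$ on $\mathcal C$.*

*(c) If $r=1$ or $r=\lfloor m/2\rfloor$, and in particular whenever $m\le5$, Algorithm 1 has running time $\Theta(k^r)$ on $\mathcal C$.*

*The constants may depend on $\mathcal C$. In particular, if any scheme has running time $o(k^2)$ on $\mathcal C$, then Algorithm 1 has running time $O(k)$ on $\mathcal C$.*

**Proof.** Since $\mathcal C$ is hereditary, it contains the union of an $r$-crossing of size $\lfloor k/r\rfloor$. Proposition 1 gives (a). For some $t$, no member contains an $(r+1)$-crossing of size $t$. Theorem 2 gives (b), and Theorem 1 gives (c) for $r=1$. For $r=\lfloor m/2\rfloor$, we use the known bound $|U(P)|=O(|P|^{\lfloor m/2\rfloor})$, which holds for every non-empty finite antichain $P\subset\mathbb R^m$ [7,8]. □

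Algorithm 1 achieves these bounds without knowing the class.

The next corollary reduces the question of a linear bound to four objectives. For a set $K$ of coordinates, let $\mathcal C_K$ be the class of all antichains contained in projections of members of $\mathcal C$ to $K$.

**Corollary 1.** *For $m\ge4$, a hereditary class $\mathcal C$ admits a scheme with linear running time if and only if every class $\mathcal C_K$ with $|K|=4$ does.*

**Proof.** By Proposition 1 and Theorem 1, a linear bound is equivalent to a bound on the size of 2-crossings. A 2-crossing projects to a 2-crossing, and hence to an antichain, in its four coordinates. Conversely, choosing preimages lifts a 2-crossing from a projection to the original front. □

### 5.2. Nearly concordant objectives

Say that two objectives $c,d$ are *$t$-concordant* on a front if it has no subsets $A,B$ of size $t$ with $A<B$ in $c$ and $B<A$ in $d$. This holds, for example, if each point is ranked in opposite order by $c$ and $d$ relative to fewer than $t$ other points. Such objectives need not be redundant, since omitting one can change the Pareto set.

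**Corollary 2.** *If among any four objectives some two are $t$-concordant on the Pareto front, then Algorithm 1 makes $O(k)$ calls, with a constant depending only on $m$ and $t$.*

**Proof.** In a 2-crossing of size $2t$, no two of the four objectives are $t$-concordant. For objectives of the same pair, use the two halves of their staircase. For objectives of different pairs, use $t$ points from each staircase. Hence the front has no such crossing, and Theorem 1 applies. □

In particular, the bound is linear if the objectives fall into three groups of pairwise $t$-concordant ones.

### 5.3. Linear objectives

Let $f(x)=Wx$ for a fixed matrix $W$ with $m$ rows, and let $X$ be an arbitrary finite set of real vectors. The possible fronts form the hereditary class $\mathcal C_W$ of finite antichains in the range of $W$. Call two rows *conflicting* if both are non-zero and neither is a positive multiple of the other.

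**Corollary 3.** *Suppose that $W$ has two conflicting rows. Then $r(\mathcal C_W)$ is the largest $r$ for which there are disjoint pairs $K_1,\dots,K_r$ of conflicting rows and vectors $x^1,\dots,x^r$ with $Wx^j<Wx^l$ on $K_j$ for all $l\ne j$.*

**Proof.** The two rows of a staircase are conflicting, and one point from each staircase of a crossing gives the required vectors. Conversely, for each $K_j$ there is a direction in which one of its objectives increases and the other decreases. Arbitrarily many points on a sufficiently short segment from $x^j$ in this direction form a staircase and preserve all the strict inequalities. □

The exponent of $\mathcal C_W$ can thus be determined by finitely many linear feasibility tests.

## 6. Conclusion

For schemes based on lexicographic optimization over boxes, the question raised in [9] has a complete answer on every hereditary class of fronts. The exponent can be removed exactly when the class excludes a pair of crossed staircases of some fixed size. Otherwise at least quadratically many calls are necessary, even with randomization and two-sided constraints. In all cases with arbitrarily large fronts, the optimal exponent is the crossing order, and one adaptive scheme attains it.

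These are worst-case statements about the number of calls of an exact solver. An individual front may contain a large crossing and still be cheap, since the lower bound concerns the front formed by the crossing alone.

Two questions remain open. The dependence on $t$ in Theorem 1 is polynomial for fixed $m$, but its degree is probably far too large. We also do not know whether the polylogarithmic factor in Theorem 3(b) can be removed when $1<r<\lfloor m/2\rfloor$. The first undecided case is $m=6$, $r=2$.
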